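# Honest confidence bands for varying-coefficient models with mixed synchronous and asynchronous longitudinal covariates of arbitrary roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study varying-coefficient models in which some covariates are recorded with the response and the others at different times. Existing inference controls the bias from this misalignment by assuming that the covariate processes are smooth. We ask whether the data can bound the bias instead, and show that they can when some subjects have two visits of each kind. We construct two simultaneous confidence bands. Both have finite-sample coverage with no continuity assumption on the response, the covariates or their moments. The first needs no knowledge of the visit distribution, provided the two kinds of visit are exchangeable. The second uses a known or estimated visit density. When that density is known, its width adapts to the two unknown Hölder exponents of the paths and is optimal up to logarithms, even against procedures that know both marginal process laws. The width is $n^{-2/7}$ for Ornstein–Uhlenbeck processes and $n^{-1/2}$ for Lipschitz paths observed exactly. With only one visit of each kind, no honest band shrinks.

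## 1 Introduction

Longitudinal data are called asynchronous when a subject's response and covariates are recorded on different occasions. In electronic health records, laboratory tests and vital signs follow separate schedules. In the Alzheimer's Disease Neuroimaging Initiative, cognitive scores and brain images are collected on different days, while age is known at each cognitive test. Such a study has two clocks. The first carries the response $Y$ and the synchronous covariates $X$, and the second carries the asynchronous covariates $Z$.

Several regression methods are available for these data. Xiong and Dubin (2010) aligned the measurements by binning, and Şentürk et al. (2013) used smoothed moments. Cao, Zeng and Fine (2015) weighted pairs of nearby visits by a kernel. The mixed design was treated by Sun et al. (2023) for constant coefficients, and by Liu, Sun and Cao (2023) for varying coefficients. The latter authors obtained the rate $n^{-1/3}$, improved it to $n^{-2/5}$ for the coefficient of $X$ when $X$ and $Z$ are orthogonal, and proposed a wild bootstrap band. Chang, Li and Li (2023) reached the usual one-dimensional rate under a functional principal component model for the covariate.

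The theory for these methods assumes that the covariate at one time is a good substitute for its value at a nearby time. Liu, Sun and Cao require twice differentiable second moments. Their own simulations use the covariance $e^{-|t-s|}$, which violates this condition, and Section 3 shows that the resulting bias is visible in their results. This raises a question: **can the misalignment bias be bounded from the data, with no smoothness assumption on the processes?**

One would expect not. The regression depends on the diagonal of a cross-moment surface that is sampled only off the diagonal, and honest intervals for a function value cannot in general adapt to unknown smoothness (Low, 1997). The usual remedy excludes functions that are not self-similar (Giné and Nickl, 2010).

In this paper we show that the answer is yes, with no such exclusion. The bias is the mean of a product of two increments, one from each clock. The product is never observed, but each factor can be observed on its own clock. We turn this into bands with finite-sample coverage for arbitrary measurable paths. We also determine the optimal width, up to logarithms, for every pair of Hölder exponents in $(0,1]^2$. To our knowledge, neither the coverage guarantee nor this family of rates was previously known.

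Several ingredients have precedents. Bounding a cross variogram by two direct variograms is classical in geostatistics (Wackernagel, 2003), and product remainders of the same form appear in Robins et al. (2008). Golovkine, Klutchnikoff and Patilea (2021) estimate path regularity from replicated curves, assuming a local power law, in order to tune point estimators. Lee and Barber (2021) use repeated covariate values for distribution-free inference. We also use tolerance limits (Wilks, 1941), envelopes of multiscale confidence sets (Hengartner and Stark, 1995; Davies, Kovac and Meise, 2009), and the telescoping idea of multilevel Monte Carlo (Giles, 2008).

Section 2 gives the two bands and the lower bounds. Section 3 examines the Ornstein–Uhlenbeck design, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Estimation and inference

There are $n\ge3$ independent and identically distributed subjects. For subject $i$ we observe $\{Y_i(T_{ij}),X_i(T_{ij})\}$, $j\le L_i$, and $Z_i(S_{ik})$, $k\le M_i$, together with the visit times, which lie in $[0,1]$. The model is
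$$
E\{Y(t)\mid X(t),Z(t)\}=X(t)^T\beta(t)+Z(t)^T\gamma(t),\tag{1}
$$
with $X(t)\in\mathbb R^p$ and $Z(t)\in\mathbb R^q$. Put $d=p+q$, $C=(X^T,Z^T)^T$ and $\theta=(\beta^T,\gamma^T)^T$. The bands use (1) only through
$$
B(t)=A(t)\theta(t),\qquad A(t)=E\{C(t)C(t)^T\},\quad B(t)=E\{C(t)Y(t)\}.\tag{2}
$$
In particular, $X$ and $Z$ may be dependent, and the response may influence later covariates.

Call a subject *eligible* if $L\ge2$ and $M\ge2$. For such a subject, let $Q=(T,T',S,S')$ consist of a random ordered pair of distinct visits from each clock. Probabilities and expectations involving $Q$ are restricted to the event of eligibility, so the law of $Q$ has mass $P(L\ge2,M\ge2)$. The operator $\mathbb P_n$ averages over all choices of $Q$ within a subject and then over the $n$ subjects. Ineligible subjects contribute zero.

Fix a level $\alpha\in(0,1)$ and define
$$
J=\lceil\log_2n\rceil,\quad \mathcal G=\{1,2^{-1},\dots,2^{-J}\},\quad x=\log\frac{100d^2n(J+1)^4}{\alpha},\quad \varepsilon=\frac{3x}{n}.
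$$

### 2.1 A pairwise approach

We use the following conditions, in which $K$ is known.

- **(A1)** The processes $(Y,X,Z)$ are jointly measurable and independent of the numbers and times of the visits. Each coordinate $G$ satisfies $E\exp\{G(t)^2/K^2\}\le2$ for all $t$.
- **(A2)** $\theta\in\Theta$. Here $\Theta$ is the set of functions $\vartheta$ for which every coordinate of $\vartheta$ and $\dot\vartheta$ is bounded by $K$, and every coordinate of $\dot\vartheta$ is $K$-Lipschitz.
- **(A3)** The pairs $(T,S)$, $(T,T')$ and $(S,S')$ have the same law.

Condition (A1) restricts tails but not continuity. Condition (A2) is a curvature bound of the kind that honest bands also need with synchronous data. Condition (A3) holds if a subject's visit times are drawn independently from one distribution, which may be unknown and may vary between subjects. It also holds if an arbitrary set of visits is allotted to the clocks at random.

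Let $U(t)$ be a known function of $\{t,Y(t),X(t)\}$ and $V(t)$ a known function of $\{t,Z(t)\}$, both bounded by $1/2$ in absolute value. Take a dyadic interval $I$ of length $h\in\mathcal G$ and a lag $b\in\mathcal G$ with $b\le h$. Set
$$
k(t,s)=1\{t,s\in I,\ |t-s|\le b\},\qquad \mu(\cdot)=E\{k(T,S)1(T\in\cdot)\}.
$$
We call the measure $\mu$ a *window* on $I$ and write $|\mu|$ for its mass. The target is the same-time moment
$$
\tau_\mu=\int E\{U(t)V(t)\}\,d\mu(t),
$$
and its kernel-weighted estimator is $\hat\tau_\mu=\mathbb P_n\{k(T,S)U(T)V(S)\}$. Under (A3) the law of $(T,S)$ is symmetric. Expanding the product therefore gives
$$
\tau_\mu-E\hat\tau_\mu=\tfrac12E\big[k(T,S)\{U(T)-U(S)\}\{V(T)-V(S)\}\big].\tag{3}
$$

The first increment in (3) is distributed like the observed $U(T)-U(T')$, and the second like the observed $V(S)-V(S')$. For $r\in\mathcal G$, define the empirical modulus
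$$
\hat\omega_U(r)=\min\big\{\omega\in\mathcal G:\ |U_i(T_{ij})-U_i(T_{ij'})|\le\omega\ \text{whenever}\ |T_{ij}-T_{ij'}|\le r\big\}.
$$
This is the largest within-subject change over a gap of at most $r$, rounded up. Define $\hat\omega_V(r)$ in the same way on the second clock. Our upper bound for $|\mu|$ and our error radius for $\hat\tau_\mu$ are
$$
\bar\mu=2\,\mathbb P_nk(T,S)+2\varepsilon,\qquad 
\rho_\mu=\hat\omega_U(b)\hat\omega_V(b)\bar\mu+(\varepsilon\bar\mu)^{1/2}+2\varepsilon.\tag{4}
$$

### 2.2 Simultaneous confidence bands

Equation (2) can be integrated against any measure, so the windows need not be known. The band is built as follows.

*Step 1.* Clip each coordinate $G$ to $[-\kappa,\kappa]$, where $\kappa=K(2\log n)^{1/2}$, and call the result $\tilde G$. For each entry $E(GG')$ of $A$ or $B$, write $\tilde G\tilde G'=4\kappa^2UV$. If $G$ and $G'$ are on different clocks, the factors are $\tilde G/(2\kappa)$ and $\tilde G'/(2\kappa)$. If they share a clock, that clock gets the factor $\tilde G\tilde G'/(2\kappa^2)$ and the other gets the constant $1/2$. For the entries of $tA(t)$, multiply $U(t)$ by $t$. This gives at most $3d^2$ pairs $(U,V)$.

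*Step 2.* For each window, use the values $4\kappa^2\hat\tau_\mu$ to form estimates $\hat A_\mu$, $\hat A^\dagger_\mu$ and $\hat B_\mu$ of $\int A\,d\mu$, $\int tA\,d\mu$ and $\int B\,d\mu$. Put
$$
R_\mu=4\kappa^2\max_{(U,V)}\rho_\mu+3K^2\bar\mu/n,\qquad \Delta_\mu=(1+3dK)R_\mu+dK^3h^2\bar\mu .
$$

*Step 3.* With $t_I$ the midpoint of $I$, define
$$
\hat r_\mu(\vartheta)=\hat B_\mu-\hat A_\mu\vartheta(t_I)-(\hat A_\mu^\dagger-t_I\hat A_\mu)\dot\vartheta(t_I),
$$
$$
\mathcal C=\{\vartheta\in\Theta:\ |\hat r_\mu(\vartheta)|_\infty\le\Delta_\mu\ \text{for every window }\mu\}.
$$

*Step 4.* The band for $\theta_j(t)$ runs from $\inf_{\vartheta\in\mathcal C}\vartheta_j(t)$ to $\sup_{\vartheta\in\mathcal C}\vartheta_j(t)$. Let $W_n$ be its largest width over $j$ and $t$, with $W_n=0$ if $\mathcal C$ is empty.

The set $\mathcal C$ is defined by linear inequalities, and no bandwidth is chosen. The next two conditions serve only to describe the width. The procedure does not use their constants.

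- **(A4)** The eigenvalues of $A(t)$ are at least $1/K_1$ for all $t$, the pair $(T,S)$ has a density of at least $1/K_1$, and $E(L^2+M^2)\le K_1$.
- **(A5)** There are $H_1,H_2\in[0,1]$, with $H=H_1+H_2>0$, such that each coordinate $G$ on clock $j$ satisfies
$$
E\exp\left[\frac{\{G(t)-G(t')\}^2}{\{K_1r^{H_j}\log(2/r)\}^2}\right]\le2\qquad\text{for }0<r\le1,\ |t-t'|\le r.
$$

**Theorem 1.** *Assume (1) and (A1)–(A3).*

*(i) For every $n\ge3$, $P(\theta\in\mathcal C)\ge1-\alpha$. Hence the band covers all coordinates at all times with probability at least $1-\alpha$.*

*(ii) If (A4) and (A5) also hold and $\alpha\ge1/n$, then with probability at least $1-\alpha-c/n$,*
$$
W_n\le c(\log n)^3\,n^{-2H/(5H+2)},
$$
*where $c$ depends only on $d$, $K$ and $K_1$.*

Only the sum of the exponents matters, so the band shrinks even if one clock is arbitrarily rough. For $H_1=H_2=1$ the width is, up to logarithms, the $n^{-1/3}$ of kernel weighting, but coverage no longer depends on the paths being smooth. One also obtains a level-$\alpha$ test that a coefficient is constant, or linear, by rejecting when $\mathcal C$ has no member of that form.

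### 2.3 A multilevel approach

When an exponent exceeds $1/2$, within-clock differences can reduce the variance as well as bound the bias. To use them we replace (A3) by the following condition.

- **(A6)** $Q$ has a density $\pi$ on $[0,1]^4$. There are a known function $w$ and known numbers $\Lambda\ge1$ and $\zeta\in[0,1/2]$ such that $0\le w\le\Lambda$ and $|w\pi-1|\le\zeta$.

The clocks may now have different distributions and may be dependent. A known design has $\zeta=0$, and positive $\zeta$ allows for weights estimated from held-out subjects.

For a dyadic interval $D$, let $\chi_D$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Add an index $\circ$ with $|\circ|=1$ and $\chi_\circ=1$. The Haar coefficient $u_D=|D|^{-1}\int U\chi_D$ has two estimators that are unbiased, given the path, when $Q$ is uniform:
$$
\hat u_D^{(1)}=\frac{U(T)\chi_D(T)}{|D|},\qquad 
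\hat u_D^{(2)}=\frac{\{U(T)-U(T')\}\chi_D(T)1(T'\in D)}{|D|^2}.
$$
Only the first is allowed for $D=\circ$. Define $v_D$, $\hat v_D^{(1)}$ and $\hat v_D^{(2)}$ likewise from $V$, $S$ and $S'$.

A window $\mu$ is now the uniform probability measure on a dyadic interval $I$ of length $h\in\mathcal G$, and $\bar\mu=1$. Put $c_{DD'}=\int\chi_D\chi_{D'}\,d\mu$. Given $b\in\mathcal G$ with $b\le h$, form *blocks* of index pairs of two kinds:

1. a single pair $(D,D')$, where each index is $\circ$ or a dyadic interval strictly containing $I$;
2. for each $r\in\mathcal G$ with $b<r\le h$, all pairs $(D,D)$ with $D\subseteq I$ and $|D|=r$.

There are at most $(J+1)^2$ blocks for each $I$. Suppose a block $\mathcal B$ has $N$ pairs, with $|D|=r$ and $|D'|=r'$. Then $|c_{DD'}|=1/N$ throughout the block. For allowed types $l,l'\in\{1,2\}$, set $z=Nr^l(r')^{l'}$ and
$$
\hat\tau_{\mathcal B}=\mathbb P_n\Big\{w(Q)\sum_{(D,D')\in\mathcal B}c_{DD'}\hat u_D^{(l)}\hat v_{D'}^{(l')}\Big\},
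$$
$$
\rho_{\mathcal B}=\hat\omega_U(r)^{l-1}\hat\omega_V(r')^{l'-1}\big\{(\Lambda\varepsilon/z)^{1/2}+\Lambda\varepsilon/z\big\}.
$$
In each block, use the types that minimize $\rho_{\mathcal B}$. Then put
$$
\hat\tau_\mu=\sum_{\mathcal B}\hat\tau_{\mathcal B},\qquad 
\rho_\mu=\hat\omega_U(b)\hat\omega_V(b)+\sum_{\mathcal B}\Big(\rho_{\mathcal B}+\zeta+\frac{3\Lambda\varepsilon}{hb}\Big),\tag{5}
$$
with $b$ chosen to minimize $\rho_\mu$. Apply Steps 1–4 to these windows.

The width is governed by
$$
a_j=\max(2H_j-1,0),\qquad a=a_1+a_2,\qquad 
\nu=\frac52+\max\Big(\frac{1-a}{H},\frac{1-a}{2}\Big).\tag{6}
$$

**Theorem 2.** *Assume (1), (A1), (A2) and (A6), and use the multilevel band.*

*(i) For every $n\ge3$, $P(\theta\in\mathcal C)\ge1-\alpha$.*

*(ii) If (A4) and (A5) also hold and $\alpha\ge1/n$, then with probability at least $1-\alpha-c/n$,*
$$
W_n\le c(\log n)^6\,(n^{-1/\nu}+\zeta),
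$$
*where $c$ depends only on $d$, $K$, $K_1$ and $\Lambda$.*

Table 1 lists some cases. The two bands have the same exponent when $H_1,H_2\le1/2$. The multilevel band reaches $n^{-2/5}$, up to logarithms, exactly when $a\ge1$. It can be narrower still, because differences of exactly observed smooth paths have small variance.

*Table 1. Widths up to logarithms, with $\zeta=0$.*

| $(H_1,H_2)$ | Example | Pairwise | Multilevel |
|---|---|---|---|
| $(0,1/2)$ | arbitrary $(Y,X)$, Ornstein–Uhlenbeck $Z$ | $n^{-2/9}$ | $n^{-2/9}$ |
| $(1/2,1/2)$ | Ornstein–Uhlenbeck on both clocks | $n^{-2/7}$ | $n^{-2/7}$ |
| $(0,1)$ | arbitrary $(Y,X)$, Lipschitz $Z$ | $n^{-2/7}$ | $n^{-2/5}$ |
| $(3/4,3/4)$ | nondifferentiable Matérn processes | $n^{-6/19}$ | $n^{-2/5}$ |
| $(1,1)$ | Lipschitz on both clocks | $n^{-1/3}$ | $n^{-1/2}$ |

Suppose the visit times are independent draws from one density on each clock, and these densities have known positive lower bounds and known bounds on two derivatives. Standard density estimates from half of the subjects then give $\zeta=O\{(\log n/n)^{2/5}\}$ with high probability. In that case, estimating the design leaves the exponent unchanged whenever $a\le1$.

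### 2.4 Lower bounds

Let $H_1,H_2\in(0,1]$. Write $\mathcal M_j$ for the unit-variance Matérn covariance with spectral density proportional to $(1+\xi^2)^{-H_j-1/2}$, and put $\mathcal M=\mathrm{diag}(\mathcal M_1I_{p+1},\mathcal M_2I_q)$. We bound the width from below at a fixed law $P_0$.

- **(A7)** Under $P_0$, $(Y,X,Z)$ is a centered Gaussian process that satisfies (A1). Its covariance function $\Sigma_0$ is continuous, and $\Sigma_0-c_0\mathcal M$ is a nonnegative definite kernel for some $c_0>0$. The functions $A$ and $\theta$ are twice continuously differentiable. The coordinates of $\theta$, $\dot\theta$ and $\ddot\theta$ are smaller than $K$ in absolute value, and $\gamma(t_0)\ne0$ for some $t_0\in(0,1)$.
- **(A8)** Given $(L,M)$, the visit times are independent with uniformly bounded densities, and $E(L^3M^2)<\infty$.

Condition (A7) says that the processes are at least as rough as the stated exponents. For an example, take a process with covariance $\mathcal M$ and add one standard normal subject effect to both $Y$ and the first coordinate of $Z$. It satisfies (A5), and it satisfies (A7) when $K\ge3$. Its covariates $X$ and $Z$ are independent.

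**Theorem 3.** *Assume (A7) and (A8). Let $\mathcal P_0$ be the set of centered Gaussian laws satisfying (1) and (A2) under which the process $(Y,X)$ and the process $Z$ each have the same law as under $P_0$. Let $\hat{\mathcal I}_n$ be an interval for any one coordinate of $\theta(t_0)$, with coverage at least $1-\alpha$ on $\mathcal P_0$. Then*
$$
\liminf_{n\to\infty}P_0\big\{|\hat{\mathcal I}_n|\ge n^{-1/\nu}(\log n)^{-2}\big\}\ge1-2\alpha .
$$
*Moreover, every estimator of that coordinate has error at least $\frac12n^{-1/\nu}(\log n)^{-2}$, with probability at least $1/2-o(1)$, under some member of $\mathcal P_0$.*

Thus $1/\nu$ is the optimal exponent for estimation, for pointwise intervals and for bands. Knowing both marginal process laws would improve on Theorem 2, with $\zeta=0$, by at most logarithms. The pairwise band is optimal in the same sense when $H_1,H_2\le1/2$.

Theorem 3 applies to $\beta$ even when $X$ and $Z$ are independent under $P_0$. This clarifies the role of orthogonality in the two-step method of Liu, Sun and Cao (2023). If $a\ge1$, the exponent $2/5$ is available without orthogonality. If $a<1$, no preliminary test of orthogonality can make intervals of length $n^{-2/5}$ honest.

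The last result shows that repeated visits are what makes the bias controllable.

**Theorem 4.** *Assume (A7), $L=M=1$ and $P(T_{11}=S_{11})=0$. There is $\eta>0$ such that the following holds for every $n$. If an interval $\hat{\mathcal I}_n$ for a coordinate of $\theta(t_0)$ has coverage at least $1-\alpha$ under all laws satisfying (1), (A1) and (A2), then $P_0(|\hat{\mathcal I}_n|\ge\eta)\ge1-2\alpha$.*

## 3 Numerical illustration

Liu, Sun and Cao (2023) simulate uniform visits, $1+\mathrm{Poisson}(5)$ on each clock, with Ornstein–Uhlenbeck covariates and errors. Their first setting has $\gamma(t)=\sin(2\pi t)$.

Identity (3) holds for any bounded symmetric kernel and square-integrable processes. Apply it with $U=Y-X\beta$ and $V=Z$. For $t_1,t_2$ within $h$ of $t$, half the mean product of the increments is $\gamma(t)|t_1-t_2|+O(h^2)$. Under the product Epanechnikov kernel, the mean of $|t_1-t_2|$ is $18h/35$. Adding the usual curvature term suggests that their one-step estimator of $\gamma(t)$ has bias close to
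$$
-\frac{18h}{35}\,\frac{\gamma(t)}{E\{Z(t)^2\}}+\frac{h^2}{10}\ddot\gamma(t).
$$

Table 2 compares this approximation with the biases in Table 1 of their arXiv version, whose Monte Carlo standard errors are 0.003 to 0.005. The first term, which their smoothness condition excludes, accounts for most of the bias. None of our theorems relies on this approximation.

*Table 2. Bias of the one-step estimator of $\gamma(0.3)$.*

| $n$ | $h$ | Misalignment | Curvature | Total | Reported |
|---|---|---|---|---|---|
| 400 | $n^{-0.45}$ | −0.033 | −0.017 | −0.050 | −0.050 |
| 400 | $n^{-0.5}$ | −0.024 | −0.009 | −0.034 | −0.042 |
| 900 | $n^{-0.45}$ | −0.023 | −0.008 | −0.031 | −0.032 |
| 900 | $n^{-0.5}$ | −0.016 | −0.004 | −0.020 | −0.022 |

For large enough constants, this design satisfies (A1)–(A6) and (A8) with $H_1=H_2=1/2$. After $Z$ is centered, it also satisfies (A7). Indeed, $(Y,X,Z)$ is then a smooth invertible matrix function of $t$ applied to independent Ornstein–Uhlenbeck processes. Its reproducing kernel space is therefore the first-order Sobolev space, as is that of $\mathcal M$, and the inclusion theorem of Aronszajn (1950) supplies $c_0$. The optimal width at this law is $n^{-2/7}$ up to logarithms, for both $\beta$ and $\gamma$.

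## 4 Concluding remarks

The bias caused by asynchronous measurement can be bounded from repeated visits on each clock. Smoothness of the paths then determines the width of a band but plays no part in its validity, and this protection costs at most logarithmic factors.

Independent mean-zero errors in the recorded response are allowed in Theorems 1 and 2, with $H_1=0$ and with (A1) imposed on the recorded value. One attaches an independent disturbance to each visit and includes it in every integral over time; the proofs are otherwise unchanged. Measurement error in the covariates changes $A(t)$ and is not covered.

We have not determined the exact logarithmic factors, or whether the exponent in (6) can be attained under (A3) with an unknown design when $a>0$. Our constants are conservative, and we have not evaluated the bands by simulation. Use in a study of a few hundred subjects would need sharper calibration of the radii.

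## A Proofs of main results

We write $\lesssim$ for inequality up to a constant. In A.1 and A.2 it depends only on $d$, $K$, $K_1$ and $\Lambda$. In A.3 it may depend on $P_0$, $H_1$, $H_2$ and the design.

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Section 2.8). If $F_1,\dots,F_n$ are independent and identically distributed, with $|F_i|\le m$ and $EF_i^2\le v$, then with probability at least $1-2e^{-x}$,
$$
\Big|n^{-1}\sum_iF_i-EF_1\Big|\le(2vx/n)^{1/2}+2mx/(3n).\tag{S.1}
$$
Averaging over the choices of $Q$ within a subject preserves the mean and increases neither $m$ nor $v$. Hence (S.1) applies to $\mathbb P_n$.

### A.1 Proof of Theorem 1

*Part 1: the radii are valid.* Fix $(U,V)$. For deterministic $r,\omega\in\mathcal G$, let
$$
e_U(r,\omega)=P\{|T-T'|\le r,\ |U(T)-U(T')|>\omega\}.
$$
If $e_U(r,\omega)>\varepsilon$, the probability that no subject has such a pair of visits is at most $e^{-n\varepsilon}\le e^{-x}$. No subject has such a pair at $\omega=\hat\omega_U(r)$. The same argument applies to $V$. So, outside an event of probability $2(J+1)^2e^{-x}$,
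$$
e_U\{r,\hat\omega_U(r)\}\le\varepsilon,\qquad e_V\{r,\hat\omega_V(r)\}\le\varepsilon\qquad(r\in\mathcal G).\tag{S.2}
$$

Increments $\Delta U$ and $\Delta V$ are bounded by one. Hence, for all $\omega,\omega'\ge0$,
$$
|\Delta U\,\Delta V|\le\omega\omega'+1(|\Delta U|>\omega)+1(|\Delta V|>\omega').\tag{S.3}
$$
By (3) and (A3),
$$
|\tau_\mu-E\hat\tau_\mu|\le\tfrac12\{\omega\omega'|\mu|+e_U(b,\omega)+e_V(b,\omega')\}.
$$
This inequality is deterministic and holds for every $\omega,\omega'\in\mathcal G$. We may therefore substitute the empirical moduli. On (S.2), the right side becomes at most $\frac12\hat\omega_U(b)\hat\omega_V(b)|\mu|+\varepsilon$.

There are at most $4n(J+1)$ windows. Apply (S.1), with $m=1$ and $v=|\mu|$, to $\hat\tau_\mu$ and to $\mathbb P_nk$. Outside an event of probability $16n(J+1)e^{-x}$, each lies within
$$
(\varepsilon|\mu|)^{1/2}+\varepsilon/2\le|\mu|/2+\varepsilon
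$$
of its mean. It follows that $\bar\mu\le3|\mu|+4\varepsilon$ and
$$
|\mu|\le\bar\mu,\qquad|\hat\tau_\mu-\tau_\mu|\le\rho_\mu\qquad\text{for every window.}\tag{S.4}
$$
The total failure probability is at most $33n(J+1)^4e^{-x}\le\alpha/(3d^2)$. So these bounds hold for all pairs $(U,V)$ of Step 1 on an event $\mathcal E$ of probability at least $1-\alpha$.

*Part 2: coverage.* Condition (A1) gives $EG^2\le K^2$, $EG^4\le2K^4$ and $P(|G|>\kappa)\le2n^{-2}$. By the Cauchy–Schwarz inequality,
$$
|E(GG')-E(\tilde G\tilde G')|\le(2K^4)^{1/2}(4n^{-2})^{1/2}\le3K^2/n.
$$
On $\mathcal E$, every entry estimated in Step 2 therefore has error at most $R_\mu$. On $I$, each coordinate of a function $\vartheta\in\Theta$ is within $Kh^2/8$ of its tangent line at $t_I$. Using (2), we obtain
$$
\Big|\hat r_\mu(\vartheta)-\int A(\theta-\vartheta)\,d\mu\Big|_\infty\le\Delta_\mu\qquad(\vartheta\in\Theta).\tag{S.5}
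$$
Taking $\vartheta=\theta$ proves (i).

*Part 3: from radii to width.* Assume (A4) and work on $\mathcal E$. Suppose that every dyadic interval of some length $h$ carries a window with $|\mu|>0$ and $\Delta_\mu\le\Delta|\mu|$. We claim that
$$
W_n\lesssim\Delta+h^2.\tag{S.6}
$$

Take $\vartheta\in\mathcal C$ and put $f=\vartheta-\theta$. Let $\|f\|=\max_t|f(t)|$ be attained at $t_*$, where $|\cdot|$ is the Euclidean norm. We may assume $\|f\|>0$. Taylor's formula gives
$$
|\dot f(t)|\le2\|f\|/\ell+Kd^{1/2}\ell\qquad(0<\ell\le1/2).
$$
Since $\|f\|\le2Kd^{1/2}$, we may take $\ell^2=\|f\|/(8Kd^{1/2})$. This yields $|\dot f|\lesssim\|f\|^{1/2}$.

Use the window on the interval containing $t_*$. By (S.5) and the definition of $\mathcal C$, $|\int Af\,d\mu|_\infty\le2\Delta_\mu$. Hence
$$
\frac{|\mu|\,\|f\|}{K_1}\le\Big|\int A(t)f(t_*)\,d\mu(t)\Big|\lesssim|\mu|\big(\Delta+h\|f\|^{1/2}\big).
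$$
This implies $\|f\|\lesssim\Delta+h^2$, which proves (S.6).

*Part 4: size of the moduli.* Condition on the visit times. By (A5), an increment on clock $j$ over a gap of at most $r$ exceeds $K_1r^{H_j}\log(2/r)(3\log n)^{1/2}$ with probability at most $2n^{-3}$. The expected number of within-clock pairs is at most $nK_1$. So, with probability at least $1-c/n$, there is no exceedance for any coordinate or any $r\in\mathcal G$.

Clipping does not enlarge increments, and
$$
|\Delta(\tilde G\tilde G')|\le\kappa(|\Delta G|+|\Delta G'|).
$$
Multiplying $U$ by $t$ adds at most $r/2$ to an increment. Rounding up to $\mathcal G$ at most doubles a value, or raises it to $2^{-J}\le r$. Therefore, for all pairs $(U,V)$ and all $r\in\mathcal G$,
$$
\hat\omega_U(r)\lesssim r^{H_1}\log n,\qquad \hat\omega_V(r)\lesssim r^{H_2}\log n.\tag{S.7}
$$

*Part 5: the rate.* Let $\delta=n^{-2H/(5H+2)}$. Since $W_n\le2K$, we may assume $\delta(\log n)^3\le1$. Let $h$ and $b$ be the largest members of $\mathcal G$ not exceeding $\delta^{1/2}$ and $\delta^{1/H}$, respectively. They exist because $\delta^{1/2}\ge\delta^{1/H}\ge1/n$, and $b\le h$.

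By (A4), $|\mu|\ge hb/K_1$, so $\varepsilon/|\mu|\lesssim\delta^2\log n\le1$ and $\bar\mu\lesssim|\mu|$. Equations (4) and (S.7) give $\rho_\mu\lesssim|\mu|\delta(\log n)^2$. Hence $\Delta_\mu\lesssim|\mu|\delta(\log n)^3$, and (S.6) proves (ii). ∎

### A.2 Proof of Theorem 2

Parts 2–4 above do not use (A3). It suffices to establish (S.4) for the new windows and then to bound the radii (5). Write $P_*$ and $E_*$ for probability and expectation when $Q$ is uniform on $[0,1]^4$ and independent of the paths.

*Part 1: large increments.* For $\omega\in\mathcal G$, define
$$
q_D^U(\omega)=|D|^{-2}\iint_{D^2}1\{|U(t)-U(t')|>\omega\}\,dt\,dt',\qquad \bar q_D^U(\omega)=Eq_D^U(\omega).
$$
Then
$$
\sum_{|D|=r}\bar q_D^U(\omega)\le r^{-2}P_*\{|T-T'|\le r,\ |U(T)-U(T')|>\omega\}.
$$
Condition (A6) implies $\pi\ge1/(2\Lambda)$. If the probability on the right exceeds $\Lambda\varepsilon$, the chance that no subject has such a pair is at most $e^{-n\varepsilon/2}\le e^{-x}$. Thus, outside an event of probability $2(J+1)^2e^{-x}$,
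$$
\sum_{|D|=r}\bar q_D^U\{\hat\omega_U(r)\}\le\frac{\Lambda\varepsilon}{r^2},\qquad 
\sum_{|D|=r}\bar q_D^V\{\hat\omega_V(r)\}\le\frac{\Lambda\varepsilon}{r^2}\qquad(r\in\mathcal G).\tag{S.8}
$$

*Part 2: the expansion.* Let $\Pi_b$ average over dyadic intervals of length $b$, so that $\Pi_bU=u_\circ+\sum_{|D|>b}u_D\chi_D$. A function $\chi_D$ with $D\supsetneq I$ is constant on $I$. The functions $\chi_D$ with $D\subseteq I$ are orthogonal to each other and to constants. Hence
$$
\tau_\mu=\sum_{\mathcal B}\tau_{\mathcal B}+E\int(U-\Pi_bU)(V-\Pi_bV)\,d\mu,\qquad 
\tau_{\mathcal B}=\sum_{(D,D')\in\mathcal B}c_{DD'}E(u_Dv_{D'}).
$$
The remainder equals
$$
\frac1{2hb}\sum_{D\subseteq I,\,|D|=b}E\iint_{D^2}\{U(t)-U(t')\}\{V(t)-V(t')\}\,dt\,dt'.
$$
By (S.3) and (S.8), its absolute value is at most
$$
\tfrac12\hat\omega_U(b)\hat\omega_V(b)+\Lambda\varepsilon/(hb).\tag{S.9}
$$

*Part 3: one block.* Fix a block, its types, and deterministic $\omega,\omega'\in\mathcal G$. Let $F$ be the sum $\sum c_{DD'}\hat u_D^{(l)}\hat v_{D'}^{(l')}$, with differences of $U$ clipped at $\pm\omega$ and differences of $V$ clipped at $\pm\omega'$. Put $y=\omega^{l-1}(\omega')^{l'-1}\le1$.

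The $N$ summands of $F$ are supported on disjoint events, each of $P_*$-probability $r^l(r')^{l'}$. Therefore
$$
|F|\le y/z,\qquad E_*|F|\le y,\qquad E_*F^2\le y^2/z.
$$
By (A6), $|E(wF)-E_*F|\le\zeta$ and $E\{(wF)^2\}\le\frac32\Lambda y^2/z$. So (S.1) gives
$$
|\mathbb P_n(wF)-E_*F|\le y\{(\Lambda\varepsilon/z)^{1/2}+\Lambda\varepsilon/z\}+\zeta\tag{S.10}
$$
with probability at least $1-2e^{-x}$.

There are at most $4n$ intervals, $(J+1)^2$ blocks per interval, four choices of types and $(J+1)^2$ choices of thresholds. Hence (S.8) and all the inequalities (S.10) hold together, outside an event of probability $33n(J+1)^4e^{-x}\le\alpha/(3d^2)$.

Under $P_*$ the two clocks are independent given the paths. Thus $E_*F$ is $\tau_{\mathcal B}$ with $u_D$ and $v_{D'}$ replaced by the conditional means of their clipped estimators. All these quantities are bounded by one. Clipping changes $u_D$ by at most $q_D^U(\omega)$ for type 2, and not at all for type 1. The same holds for $v_{D'}$. It follows that
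$$
|E_*F-\tau_{\mathcal B}|\le\frac1N\sum_{(D,D')\in\mathcal B}\{\bar q_D^U(\omega)+\bar q_{D'}^V(\omega')\},
$$
where terms with index $\circ$ are zero.

Now substitute $\omega=\hat\omega_U(r)$ and $\omega'=\hat\omega_V(r')$. No observed difference is then clipped, so $\mathbb P_n(wF)=\hat\tau_{\mathcal B}$. For both kinds of block, $Nr^2\ge hb$ and $N(r')^2\ge hb$. By (S.8) and (S.10),
$$
|\hat\tau_{\mathcal B}-\tau_{\mathcal B}|\le\rho_{\mathcal B}+\zeta+2\Lambda\varepsilon/(hb).
$$
Sum over the blocks, of which there is at least one, and add (S.9). This gives (S.4) simultaneously for all $b$ and all types, and hence for the selected ones. Part 2 of A.1 now proves (i).

*Part 4: the rate.* Let $\delta=n^{-1/\nu}$. Since $a\le H\le2$, (6) gives
$$
\nu\ge3/2+1/H\ge2.\tag{S.11}
$$
In particular, $\delta^{1/2}\ge\delta^{1/H}\ge1/n$. Let $h$ and $b$ be the largest members of $\mathcal G$ not exceeding $\delta^{1/2}$ and $\delta^{1/H}$, respectively. On clock $j$, use type 2 when $H_j>1/2$ and the index is not $\circ$, and use type 1 otherwise. The minimized radii are no larger than those given by these choices.

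For a block, put $y_0=r^{H_1(l-1)}(r')^{H_2(l'-1)}$. Then $y_0\ge b^H\gtrsim\delta$ and
$$
y_0^2/z=N^{-1}r^{a_1-1}(r')^{a_2-1}.
$$
For a block of the first kind this is at most $h^{a-2}$, because $a_1,a_2\le1$. For a block of the second kind it equals $r^{a-1}/h$. In both cases,
$$
y_0^2/z\le h^{-1}\max(b^{a-1},h^{a-1})\lesssim\delta^{2-\nu}=n\delta^2.
$$
Since $\varepsilon\lesssim(\log n)/n$, (S.7) gives
$$
\rho_{\mathcal B}\lesssim(\log n)^3(\delta+\delta^2/y_0)\lesssim\delta(\log n)^3.
$$

By (S.11), $(nhb)^{-1}\lesssim\delta^{\nu-1/2-1/H}\le\delta$. Also $\hat\omega_U(b)\hat\omega_V(b)\lesssim\delta(\log n)^2$. Summing over the blocks gives $\rho_\mu\lesssim(\delta+\zeta)(\log n)^5$. Hence $\Delta_\mu\lesssim(\delta+\zeta)(\log n)^6$, and (S.6) proves (ii). ∎

### A.3 Proof of Theorem 3

We change only the covariance between the two clocks.

*Part 1: Matérn estimates.* Let $\|\cdot\|_j$ be the reproducing kernel norm of $\mathcal M_j$ on $\mathbb R$. Its square is proportional to $\int|\hat f(\xi)|^2(1+\xi^2)^{H_j+1/2}d\xi$. For $0<b\le1$,
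$$
(1+\xi^2)^{H_j+1/2}\le2b^{-2H_j-1}(1+b^4\xi^4),
$$
and so
$$
\|f\|_j^2\lesssim b^{-2H_j-1}\int(f^2+b^4\ddot f^2).\tag{S.12}
$$

Call $f$ a *$b$-bump* if it is twice continuously differentiable, is supported in an interval of length $2b$, and satisfies $|f|\lesssim1$ and $|\ddot f|\lesssim b^{-2}$. Let $f_k$ be $b$-bumps supported in $[b(k-1),b(k+1)]$. These intervals have bounded overlap, so (S.12) gives $\|\sum_kz_kf_k\|_j^2\lesssim b^{-2H_j}\sum_kz_k^2$. By the reproducing property and duality, for any points $t_i$ and numbers $\lambda_i$,
$$
\sum_k\Big\{\sum_i\lambda_if_k(t_i)\Big\}^2\lesssim b^{-2H_j}\sum_{i,i'}\lambda_i\lambda_{i'}\mathcal M_j(t_i,t_{i'}).\tag{S.13}
$$

For one subject's visits $\mathbf T=(T_1,\dots,T_L)$, put
$$
|f|_{\mathbf T}^2=f(\mathbf T)^T\mathcal M_1(\mathbf T,\mathbf T)^{-1}f(\mathbf T).
$$
This is the smallest value of $\|g\|_1^2$ among functions $g$ that agree with $f$ at the visits. We claim that, for a $b$-bump $f$,
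$$
E\big(|f|_{\mathbf T}^2\mid L,M\big)\lesssim L^2b^{1-a_1}\log(2/b).\tag{S.14}
$$

If no visit lies in the supporting interval, then $|f|_{\mathbf T}=0$. Otherwise take a visit $T_i$ in that interval and put $R=\min\{1,\min_{i'\ne i}|T_i-T_{i'}|\}$. Fix a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. If $R>2b$, the $R$-bump $f(T_i)\psi\{(\cdot-T_i)/R\}$ agrees with $f$ at all visits. If $R\le2b$, use $f$ itself. In either case, (S.12) gives
$$
|f|_{\mathbf T}^2\lesssim\max(b,R)^{-2H_1}\le b^{-a_1}\max(b,R)^{-1}
\le b^{-a_1}\Big\{1+\sum_{i'\ne i}\max(b,|T_i-T_{i'}|)^{-1}\Big\}.
$$
By (A8), each visit lies in the supporting interval with probability $O(b)$. Given that visit, each term of the last sum has mean $O\{\log(2/b)\}$. Summing over $i$ proves (S.14). The same bound holds on the second clock, with $\mathbf S$, $\mathcal M_2$, $M$ and $a_2$.

*Part 2: the alternative.* Put
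$$
\delta=n^{-1/\nu},\qquad h=\delta^{1/2},\qquad \eta=\delta(\log n)^{-2}.
$$
Let $b=\delta^{1/H}$ if $a\le1$, and $b=h$ if $a>1$. In both cases,
$$
b\le h,\qquad \eta b^{-H}\le(\log n)^{-2},\qquad n\delta^2hb^{1-a}=1.\tag{S.15}
$$
With $e$ the unit vector of the chosen coordinate, define
$$
\theta^*(t)=\theta(t)+\eta\,\psi\{(t-t_0)/h\}\,e,
$$
and write $\beta^*$ and $\gamma^*$ for its two parts. Since $\eta/h^2\to0$, we have $\theta^*\in\Theta$ for large $n$. Also $|\gamma^*|$ is bounded away from zero on $[t_0-h,t_0+h]$.

Split $A(\theta^*-\theta)$ into its $X$ and $Z$ parts, $g_X$ and $g_Z$. On $[t_0-h,t_0+h]$ put
$$
\Psi_X=-g_X\gamma^{*T}/|\gamma^*|^2,\qquad \Psi_Y=g_Z^T+\beta^{*T}\Psi_X,
$$
and set both to zero elsewhere. Let $\Psi$ be the $(p+1)\times q$ matrix with $\Psi_Y$ above $\Psi_X$. Its derivatives of orders $i=0,1,2$ are $O(\eta h^{-i})$. Direct substitution gives
$$
\left\{A+\begin{pmatrix}0&\Psi_X\\ \Psi_X^T&0\end{pmatrix}\right\}\theta^*=B+\begin{pmatrix}0\\ \Psi_Y^T\end{pmatrix}.\tag{S.16}
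$$

Choose a smooth $\phi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\phi(t-k)^2=1$, and put $\phi_k(t)=\phi(t/b-k)$. Obtain $\Sigma_1$ from $\Sigma_0$ by adding
$$
\Gamma(t,s)=\Psi(t)\sum_k\phi_k(t)\phi_k(s)
$$
to the covariance between $\{Y(t),X(t)\}$ and $Z(s)$. Each entry of $\Gamma$ has the form $\eta\sum_kf_k(t)\phi_k(s)$, where $f_k$ and $\phi_k$ are $b$-bumps. Only $O(h/b)$ of the $f_k$ are nonzero.

By the Cauchy–Schwarz inequality and (S.13), in the ordering of nonnegative definite kernels,
$$
-c\eta b^{-H}\mathcal M\preceq\Sigma_1-\Sigma_0\preceq c\eta b^{-H}\mathcal M.\tag{S.17}
$$
By (A7) and (S.15), $\Sigma_1\succeq(c_0/2)\mathcal M$ for large $n$. It is continuous, so it is the covariance of a measurable centered Gaussian process, with law $P_1$.

The law on each clock is unchanged. Since $\Gamma(t,t)=\Psi(t)$, equation (S.16) and Gaussianity show that (1) holds under $P_1$ with coefficient $\theta^*$. Thus $P_1\in\mathcal P_0$.

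*Part 3: the divergence.* Condition on one subject's visits, and regard $\Sigma_0$, $\Sigma_1$ and $\mathcal M$ as covariance matrices of that subject's observations. Let $\lambda_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. By (S.17), $|\lambda_i|\le1/2$ for large $n$, whatever the visits. The conditional Kullback–Leibler divergence is therefore
$$
\tfrac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\tfrac12\sum_i\lambda_i^2
\le\frac1{2c_0^2}\big\|\mathcal M^{-1/2}(\Sigma_1-\Sigma_0)\mathcal M^{-1/2}\big\|_F^2.
$$

For each entry of $\Gamma$, at most $2L$ of the vectors $f_k(\mathbf T)$ are nonzero. That entry therefore contributes at most a constant times
$$
\eta^2L\sum_k|f_k|_{\mathbf T}^2\,|\phi_k|_{\mathbf S}^2
$$
to the squared Frobenius norm. The clocks are independent given $(L,M)$. By (S.14) and (S.15), the divergence for the whole sample is at most a constant times
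$$
n\eta^2\,\frac hb\,b^{2-a}(\log n)^2\,E(L^3M^2)=O\{(\log n)^{-2}\}.
$$
By Pinsker's inequality, the total variation distance between the two sample laws tends to zero.

An interval with the stated coverage thus contains the chosen coordinates of both $\theta(t_0)$ and $\theta^*(t_0)$ with $P_0$-probability at least $1-2\alpha-o(1)$. These values differ by $\eta$, which proves the first claim. No estimate can be at distance less than $\eta/2$ from both. So its two error probabilities sum to at least $1-o(1)$, which proves the second claim. ∎

### A.4 Proof of Theorem 4

Define $\theta^*$ and $\Psi$ as in A.3, but with $h$ and then $\eta$ fixed and small. Choose them so that $\theta^*\in\Theta$, $\gamma^*$ does not vanish on $[t_0-h,t_0+h]$, and
$$
\Omega(t)=c_0I_{d+1}+\begin{pmatrix}0&\Psi(t)\\ \Psi(t)^T&0\end{pmatrix}
$$
is positive definite for all $t$. For $b>0$, let
$$
\Sigma_b(t,s)=\Sigma_0(t,s)-c_0\mathcal M(t,s)+\Omega(t)^{1/2}\Omega(s)^{1/2}\max(1-|t-s|/b,0).
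$$
The triangular kernel is nonnegative definite, so (A7) shows that $\Sigma_b$ is a continuous covariance function. Consider the centered Gaussian law with this covariance.

At $t=s$, $\Sigma_b$ differs from $\Sigma_0$ only by $\Psi(t)$ in the block between the clocks. So (A1) holds, and (S.16) shows that (1) holds with coefficient $\theta^*$. For $|t-s|\ge b$, the block between the clocks equals that of $\Sigma_0$.

A subject with one visit on each clock therefore has the same conditional law under $\Sigma_b$ and $\Sigma_0$, unless the two visits are less than $b$ apart. The total variation distance between the sample laws is at most $nP(|T_{11}-S_{11}|<b)$. It follows that
$$
P_0(|\hat{\mathcal I}_n|\ge\eta)\ge1-2\alpha-nP(|T_{11}-S_{11}|<b).
$$
Letting $b\to0$ completes the proof. ∎
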